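# Supervised Switching among Robust Linear Controllers: Any Positive Dwell Time, and an Exact Test for Zero Dwell Time with One Unknown Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supervisor that switches among stabilising controllers can destabilise the loop. For a known linear plant, Hespanha and Morse showed that suitable controller realisations remove this danger. This paper treats uncertain plants. Consider a compact set of strictly proper, continuous-time, linear time-invariant plants of fixed order, and finitely many linear controllers, each stabilising all of them. For every positive dwell time, the controllers have linear realisations, with a shared state that is never reset, which keep every plant exponentially stable under switching. The order does not depend on the dwell time, although the gains do. If the uncertainty is one real parameter of rank one, such as a load conductance, the dwell time can be zero exactly when the controllers are joined by paths of robustly stabilising controllers. This always holds when the parameter ranges over an interval. With two such parameters in a rectangle, it can happen that every linear realisation without resets, of any order, is unstable for some plant and some periodic switching. A local consequence is derived for an aircraft buck-boost converter.

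## 1 Introduction

On board a More Electric Aircraft, one converter often serves several objectives. The buck-boost converter unit (BBCU) studied by Cavallo, Canciello and Russo [1] normally charges a battery, but it limits the generator current during an overload. Each objective has its own controller, a supervisor selects between them, and the load is unknown. Since switching among stable configurations may be unstable [2], an integrated design is adopted in [1]: regions of attraction are estimated load by load, and the supervisor is made to respect them.

This raises a general question. Suppose that each controller has been made robust to the uncertainty. Must the supervisor still be designed together with the controllers, or can the controllers be implemented so that its decisions no longer affect stability?

A sufficiently long dwell time always gives stability [3], but its length is dictated by the closed loops. For a *known* linear plant, Hespanha and Morse [4] proved that any stabilising controllers have realisations which are stable under arbitrary switching. Related constructions are given in [5, 6]. They rest on the Youla parameterisation, hence on the plant model. Hencey and Alleyne [7] treated controllers that satisfy a common $H_\infty$ bound. By the small-gain theorem, this covers an uncertainty ball on which every controller is certified. Controllers that stabilise a set with real parameters need not satisfy any such common small-gain test. Bumpless transfer [8, 9] reduces switching transients, but does not by itself ensure stability under repeated switching.

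Here the only assumption on the controllers is that each stabilises every plant. For compact sets of strictly proper linear plants with constant parameters, three results are proved.

1. Every positive dwell time is attainable, with a fixed order and with any decay rate below the worst unswitched rate (Theorem 1).
2. For one real parameter of rank one, zero dwell time is attainable without resets if and only if the controllers are homotopic through robust stabilisers. This is automatic on an interval (Theorem 2).
3. For two such parameters in a rectangle, zero dwell time may be unattainable without resets, whatever the order (Theorem 3).

To the best of our knowledge these results are new. Several ingredients are classical. Theorem 1 uses conditioning of idle controllers [8] and high-gain observers [10]; the new step is to give the controllers *different orders of smoothness* at transfer. Theorem 2 uses the conformal-mapping approach to robustness of Tannenbaum and Khargonekar [11, 12] and Schur's algorithm; the new step is to apply the map to a switched operator. Covering maps also occur in simultaneous stabilisation [13], and connectivity of $H_\infty$-constrained controller sets is studied in [14].

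Section 2 describes the model. Section 3 contains the three theorems, Section 4 returns to the BBCU, and Section 5 lists what remains open.

## 2 Plant and Controller Model

The plant is
$$\dot x=Ax+Bu,\qquad y=Cx,$$
where $(A,B,C)$ is a constant, unknown element of a compact set $\mathcal P$ of real triples of fixed dimensions. A real proper rational controller $u=K(s)y$ is *robustly stabilising* if its minimal realisation gives a Hurwitz closed loop with every plant. Robustly stabilising controllers $K_1,\dots,K_m$ are given. By compactness, the largest real part of all the resulting closed-loop eigenvalues is a negative number $-\lambda_*$.

A *switched realisation* is a finite-dimensional real system
$$\dot\xi=F_\sigma\xi+G_\sigma y,\qquad u=H_\sigma\xi+J_\sigma y,\qquad H_i(sI-F_i)^{-1}G_i+J_i=K_i(s). \tag{1}$$
The switching signal $\sigma(t)\in\{1,\dots,m\}$ is piecewise constant, and $\xi$ is continuous. Minimality is not required. With $X=(x,\xi)$, the closed loop is
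$$\dot X=\mathcal A_\sigma X,\qquad \mathcal A_i=\begin{bmatrix}A+BJ_iC&BH_i\\ G_iC&F_i\end{bmatrix}. \tag{2}$$

The realisation is *stable with dwell time $\tau$ and rate $\lambda>0$* if, for some $\beta$,
$$|X(t)|\le\beta e^{-\lambda t}|X(0)|$$
for all plants and all $\sigma$ whose discontinuities are at least $\tau$ apart. The case $\tau=0$ is *arbitrary switching*.

Two controllers are *homotopic* if some realisations of them, of a common order, are joined by a continuous path of quadruples $(F,G,H,J)$, each giving a Hurwitz closed loop with every plant.

## 3 Switched Control

### 3.1 Uniform Stability with a Short Dwell Time

Preliminarily, the controllers are made static. Pad their minimal realisations $(F_i^0,G_i^0,H_i^0,J_i^0)$ to a common order $\nu$ with decoupled modes at $-\lambda_*$. Move the $\nu$ integrators into the plant, taking their inputs as extra inputs and their states as extra outputs. The controllers become the gains
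$$\Gamma_i=\begin{bmatrix}J_i^0&H_i^0\\ G_i^0&F_i^0\end{bmatrix}.$$
A switched realisation of the $\Gamma_i$, together with the integrators, is one of the $K_i$. In this subsection $A,B,C,x,u,y$ refer to the augmented plant.

Choose $a,\ell>0$ and an integer $N\ge1$, and put $p_j=(j-1)N$. The proposed realisation is
$$
\begin{aligned}
u&=\Gamma_\sigma y+w_0^\sigma,\\
\dot w_n^j&=-aw_n^j+w_{n+1}^j+\binom{p_j}{n+1}\ell^{\,n+1}\,(u-\Gamma_jy-w_0^j),\qquad 0\le n<p_j,
\end{aligned}\tag{3}
$$
for $j=2,\dots,m$, with the convention $w^j_n=0$ for $n\ge p_j$. In particular $w^1=0$.

In mode $i$ the last bracket vanishes for $j=i$. Thus $w^i$ is autonomous, the other filters do not affect $u$, and the transfer matrix is exactly $\Gamma_i$. Each idle filter estimates $u-\Gamma_jy$ and its first $p_j-1$ derivatives. No plant model appears in (3).

**Theorem 1 (Any positive dwell time).** *Let $0<\lambda<\lambda_*$. There are $a>0$ and $N_0$ with the following property. For each $N\ge N_0$ there is $c_0$ such that, for all sufficiently large $\ell$, the realisation (3) is stable with rate $\lambda$ and dwell time $c_0\ell^{-1}\log\ell$. In particular, every positive dwell time is attained with an order independent of that dwell time.*

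We first study an ideal version of (3), in which the derivatives are exact.

Fix $\mu\in(\lambda,\lambda_*)$. The discs $|s+\mu+r|<r$ exhaust the half-plane $\operatorname{Re}s<-\mu$ as $r\to\infty$. One of them therefore contains the spectra of all the matrices $A+B\Gamma_iC$. Put $a=\mu+r$. A change of time unit preserves the form of (3), after rescaling $a$, $\ell$ and the $w_n^j$. We may thus take $r=1$, so that $a=\mu+1$. By compactness and Cauchy's formula, the powers of $A+aI+B\Gamma_iC$ are $O(\theta^n)$ for some $\theta<1$, uniformly in the plant and in $i$.

For a given plant, let $\mathcal V$ be the Banach space of bounded sequences $v=(v_n)_{n\ge0}$, $v_n=(x_n,u_n)$, such that
$$x_{n+1}=(A+aI)x_n+Bu_n,$$
with norm $\|v\|=\sup_n|v_n|$. Such a sequence represents the derivatives $(d/dt+a)^n(x,u)$. If $S$ is the left shift, time evolution is
$$\Phi(t)=e^{t(S-aI)},\qquad \|\Phi(t)\|\le e^{-\mu t}.$$

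Let $\Pi_{j,L}$ be the projection of $\mathcal V$ that keeps $x_0,u_0,\dots,u_{L-1}$ and continues with $u_n=\Gamma_jCx_n$ for $n\ge L$. There is $\kappa\ge1$, independent of the plant, of $j$ and of $L$, such that
$$|(\Pi_{j,L}v)_{L+n}|\le\kappa\theta^n|x_L|,\qquad \|\Pi_{j,L}\|\le\kappa. \tag{4}$$
Moreover,
$$S^N\Pi_{j,L+N}=\Pi_{j,L}S^N. \tag{5}$$
Write $\Pi_j=\Pi_{j,p_j}$. An *ideal trajectory* evolves by $\Phi$ and is multiplied by $\Pi_j$ whenever mode $j$ is entered, including at time zero.

**Lemma 1 (Graded transfer).** *For each $\lambda_1\in(0,\mu)$ there are $\beta\ge1$ and $N_0$ such that, for all $N\ge N_0$, all plants and arbitrary switching, ideal trajectories satisfy*
$$\|v(t)\|\le\beta e^{-\lambda_1t}\|v(0^-)\|.$$

*Proof.* We use induction on $m$. For $m=1$, take $\beta=\kappa$. Otherwise choose $\lambda_2\in(\lambda_1,\mu)$. Let $\beta'$ be the constant for the gains $\Gamma_2,\dots,\Gamma_m$ and the rate $\lambda_2$, and let $N$ exceed the corresponding threshold.

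The following comparison will be used twice. Suppose that $f_0,\dots,f_{N-1}$ are continuous and satisfy $\dot f_n=-af_n+f_{n+1}$ piecewise, with $|f_n(0)|\le R$. If $|f_N(t)|\le Re^{-\lambda_2t}$, then the same bound holds for every $f_n$. This follows by variation of constants and downward induction, since $a-\lambda_2\ge1$.

Call an *excursion* a time interval on which only modes $j\ge2$ occur. Count time from its start, and write $v^-=v(0^-)$. By (5), the tail $S^Nv(t)$ is an ideal trajectory for $\Gamma_2,\dots,\Gamma_m$. Hence
$$\|S^Nv(t)\|\le\beta'e^{-\lambda_2t}\|S^Nv^-\|. \tag{6}$$
The entries $v_0,\dots,v_{N-1}$ do not jump during an excursion, so the comparison gives
$$\|v(t)\|\le\beta'e^{-\lambda_2t}\|v^-\|. \tag{7}$$

Now suppose that the excursion follows an interval in mode 1. The range of $\Pi_1$ is invariant under $S$, hence under $\Phi$, so $v^-=\Pi_1v^-$. By (4), $\|S^Nv^-\|\le\kappa\theta^N\|v^-\|$.

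Let $d(t)=v(t)-\Phi(t)v^-$. Its first $N$ entries are continuous and initially zero. By (6),
$$|d_N(t)|\le\varepsilon_Ne^{-\lambda_2t}\|v^-\|,\qquad \varepsilon_N=(\beta'+1)\kappa\theta^N.$$
The comparison gives the same bound for $d_1$. One more integration yields $|d_0(t)|\le\varepsilon_Nte^{-\lambda_2t}\|v^-\|$.

If mode 1 is re-entered at time $h$, the new sequence is $\Phi(h)v^-+\Pi_1d(h^-)$. By (4), its norm is at most
$$(1+\kappa\varepsilon_Nh)e^{-\lambda_2h}\|v^-\|\le e^{-\lambda_1h}\|v^-\|,$$
provided $N$ is so large that $\kappa\varepsilon_N\le\lambda_2-\lambda_1$.

Thus intervals in mode 1, and complete excursions between them, contract at rate $\lambda_1$ with constant one. What remains is at most an initial excursion, the first entry into mode 1, and a final excursion. By (4) and (7), $\beta=\kappa\beta'^2$ suffices. ∎

*Proof of Theorem 1.* Fix $\lambda_1\in(\lambda,\mu)$ and $N\ge N_0$ from Lemma 1. All constants below are uniform in the plant and, unless stated otherwise, independent of $\ell\ge1$.

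For $X=(x,w^2,\dots,w^m)$, define $\mathsf E_iX\in\mathcal V$ by $x_0=x$ and $u_n=\Gamma_iCx_n+w_n^i$. Conversely, for $v\in\mathcal V$, define the state $\mathsf Rv$ by $x=x_0$ and $w_n^j=u_n-\Gamma_jCx_n$ for $n<p_j$. These maps are bounded, and
$$\mathsf E_j\mathsf R=\Pi_j,\qquad \Pi_j\mathsf E_j=\mathsf E_j. \tag{8}$$

In mode $i$ we have $(d/dt+a)w_n^i=w_{n+1}^i$. By induction on $n$, the entries of $\mathsf E_iX(t)$ satisfy $(d/dt+a)v_n=v_{n+1}$. Therefore $\mathsf E_iX(t)=\Phi(t)\mathsf E_iX(0)$.

Consider an idle filter $j\ne i$, and write $p=p_j$. Along this sequence put $e_n=u_n-\Gamma_jCx_n$, so that $|e_n(t)|\le c_1e^{-\mu t}|X(0)|$. The scaled errors $\zeta_n=\ell^{\,p-1-n}(e_n-w_n^j)$, $0\le n<p$, satisfy
$$\dot\zeta=(\ell\,\mathcal C-aI)\zeta+\operatorname{col}(0,\dots,0,e_p).$$
Here $\mathcal C$ is a fixed block companion matrix with all eigenvalues at $-1$, so $\|e^{t\mathcal C}\|\le c_2e^{-t/2}$. Variation of constants gives
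$$e^{h\mathcal A_i}=\mathsf R\Phi(h)\mathsf E_i+\mathsf D_i(h),\qquad \|\mathsf D_i(h)\|\le c_3\left(\ell^{-1}+\ell^{\,p_m}e^{-\ell h/2}\right)e^{-\mu h}. \tag{9}$$

Take $\tau=2(p_m+1)\ell^{-1}\log\ell$. Then $\|\mathsf D_i(h)\|\le 2c_3\ell^{-1}e^{-\mu h}$ for $h\ge\tau$.

By (8) and Lemma 1, a product of ideal factors $\mathsf R\Phi(h)\mathsf E_i$ of total duration $t$ has norm at most $\beta_1e^{-\lambda_1t}$, for some $\beta_1\ge1$. Expand by (9) the transition matrix over $k$ complete switching intervals of total length $t$. A term with $q$ error factors contains at most $q+1$ runs of ideal factors. Since $k\le t/\tau$, the norm is at most
$$\beta_1\left(1+\frac{2c_3\beta_1}{\ell}\right)^ke^{-\lambda_1t}\le\beta_1\exp\left[-\left(\lambda_1-\frac{c_3\beta_1}{(p_m+1)\log\ell}\right)t\right].$$
For large $\ell$ the rate exceeds $\lambda$. By (9), the first and last intervals, which may be incomplete, only contribute a factor depending on $\ell$. Restoring the time unit changes only $c_0$. ∎

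**Remark 1 (Role of the grading).** If all modes used the same order $p$, the entry $x_p$ of an ideal trajectory would be continuous and would obey $\dot x_p=(A+B\Gamma_\sigma C)x_p$. Any instability of the original switched loop would survive, however smooth the transfers were.

**Remark 2 (Cost).** The filter gains grow as the dwell time shrinks. No bound uniform in $\ell$ is claimed for the overshoot or for the sensitivity to noise.

### 3.2 Arbitrary Switching with One Unknown Load

We return to the original plant, and assume that it has the form
$$\dot x=Ax+Bu+bw,\qquad y=Cx,\qquad z=cx+du,\qquad w=\delta z,\quad \delta\in\Delta. \tag{10}$$
Here $w$ and $z$ are scalars and $\Delta\subset\mathbb R$ is compact. The input and output may be vectors. After shifting $\delta$, we may assume $0\in\Delta$.

Let $\mathbb H$ be the closed right half-plane together with $\infty$. Choose $F_o,L_o$ with $A+BF_o$ and $A-L_oC$ Hurwitz. By the Youla parameterisation [15], every controller stabilising the plant with $\delta=0$ has the transfer matrix of
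$$\dot{\hat x}=A\hat x+Bu+L_o(y-C\hat x),\qquad u=F_o\hat x+Q(y-C\hat x), \tag{11}$$
for some stable proper $Q$. The closed-loop map from $w$ to $z$ is
$$M=T_1+T_2QT_3,$$
where the $T_k$ are stable and independent of $Q$, and
$$T_2=(c+dF_o)(sI-A-BF_o)^{-1}B+d,\qquad T_3=C(sI-A+L_oC)^{-1}b.$$
Both $T_1$ and $T_3$ vanish at infinity.

Closing $w=\delta z$ multiplies the characteristic polynomial by $1-\delta M(s)$. Robust stability is therefore equivalent to
$$M(\mathbb H)\subset\Omega:=\{\zeta\in\mathbb C:\ \delta\zeta\ne1\text{ for all }\delta\in\Delta\}.$$
The set $\Omega$ is open, connected and symmetric about the real axis, and it contains $0$.

Let $Q_i$ and $M_i$ correspond to $K_i$. Let $Z\subset\mathbb H$ be the set on which the row $T_2$ or the column $T_3$ vanishes. On $Z$, every $M$ equals $T_1$. For each $s_0\in Z$, choose a path $\gamma_{s_0}$ in $\mathbb H$ from $\infty$ to $s_0$.

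**Theorem 2 (Zero dwell time).** *For the plants (10), the following are equivalent.*

*(a) Some switched realisation of $K_1,\dots,K_m$ is stable under arbitrary switching.*

*(b) The controllers are pairwise homotopic.*

*(c) For each $s_0\in Z$, the curves $M_1\circ\gamma_{s_0},\dots,M_m\circ\gamma_{s_0}$ are homotopic in $\Omega$ with fixed endpoints.*

*These conditions always hold if $\Delta$ is an interval, or if all finite points of $Z$ are real.*

Two lemmas are needed. A *block* is a finite-dimensional switched linear system, real or complex, with continuous state, that is uniformly exponentially stable under arbitrary switching. Its zero-state operator on $L^2[0,\infty)$ is written $g_\sigma$. Its *values* are its transfer functions for constant $\sigma$. Its *gain* is the supremum over $\sigma$ of the operator norm.

Sums and products of blocks are blocks, and their values add and multiply. Stable time-invariant systems are blocks. Scalar time-invariant systems commute with one another, but in general not with other blocks.

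**Lemma 2 (Blocks).**

*(i) Stable proper transfer functions with $\|g_i\|_\infty<\gamma$ are the values of a block of gain less than $\gamma$, which is real if they are real.*

*(ii) Let $W_\sigma$ be a scalar block with no feedthrough equal to one. If $I-W_\sigma$ has an inverse on $L^2$ that is bounded uniformly in $\sigma$, then the feedback loop realising $(I-W_\sigma)^{-1}$ is a block. Its stability constants depend only on this bound and on bounds for the given block and the loop matrices.*

*Proof.* Part (i) is the common-storage argument of [4]. Choose $\gamma'<\gamma$ above all the norms. The strict bounded real lemma [15] gives, for each $g_i$, a realisation and a positive definite quadratic storage function. Change coordinates so that the storage is $|\xi|^2$, and pad with decoupled stable states. With input $v$ and output $y$, all modes then satisfy
$$\tfrac{d}{dt}|\xi|^2\le-\varepsilon|\xi|^2+\gamma'^2|v|^2-|y|^2.$$

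For (ii), the unforced loop signal solves $v=W_\sigma v+v^0$, where $v^0$ is the free response and $\|v^0\|_2=O(|\xi(0)|)$. The $L^2$ solution of this equation generates a solution of the closed-loop differential equation, which is unique. Hence $\|\xi\|_2=O(|\xi(0)|)$, uniformly in $\sigma$.

Since the matrices are bounded, this first gives $\sup_t|\xi(t)|=O(|\xi(0)|)$. Applying that bound from every initial time gives $t|\xi(t)|^2=O(\|\xi\|_2^2)$. Thus $|\xi|$ is halved within a fixed time, and exponential stability follows. ∎

Let $\mathbb E$ be a closed disc of the Riemann sphere with $\mathbb H$ in its interior. Let $\mathcal R$ be the ring of rational functions without poles in $\mathbb E$, with the supremum norm $\|\cdot\|_{\mathbb E}$. Its elements are stable and proper, and $\|\cdot\|_\infty\le\|\cdot\|_{\mathbb E}$. The next lemma is a scalar relative of $H_\infty$ controller interpolation [7].

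**Lemma 3 (Switched contraction).** *Let $\phi_2,\phi_3\in\mathcal R$ have no zeros on $\partial\mathbb E$. Let $f,f_1,\dots,f_m\in\mathcal R$ satisfy $f_1=0$ and $\|f+\phi_2\phi_3f_i\|_{\mathbb E}<1$. Then there is a block $f_\sigma$ with values $f_i$ such that $f+\phi_2f_\sigma\phi_3$ has gain less than one. For real data the block can be taken real.*

*Proof.* Absorbing invertible elements of $\mathcal R$ into $f_\sigma$, we may assume that $\phi_2$ and $\phi_3$ are finite Blaschke products for $\mathbb E$. Put $g_i=f+\phi_2\phi_3f_i$. We use induction on the total number of zeros. If $\phi_2=\phi_3=1$, take $g_\sigma$ from Lemma 2(i) and put $f_\sigma=g_\sigma-f$.

Otherwise let $\chi$ be a Blaschke factor of degree one of $\phi_2$ or $\phi_3$. At its zero, all the $g_i$ take the same value $\alpha$. The functions
$$g_i'=\frac{g_i-\alpha}{\chi\,(1-\bar\alpha g_i)}$$
lie in $\mathcal R$ and have norm less than one. They differ from each other by multiples of $\phi_2\phi_3/\chi$. Apply the induction hypothesis, with $\chi$ removed, to obtain a block $g'_\sigma$ with values $g_i'$ and gain less than one.

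Put $V_\sigma=\chi g'_\sigma$ if $\chi$ was taken from $\phi_2$, and $V_\sigma=g'_\sigma\chi$ otherwise. Put $V_1=\chi g_1'$. In both cases $V_\sigma$ has gain less than one, and
$$D:=V_\sigma-V_1=\phi_2f'_\sigma\phi_3$$
for a block $f'_\sigma$.

By Lemma 2(ii), $R=(1+\bar\alpha V_\sigma)^{-1}$ is a block. The block $g_\sigma=(\alpha+V_\sigma)R$ has values $g_i$. For $v=(1+\bar\alpha V_\sigma)y$,
$$\|v\|^2-\|g_\sigma v\|^2=(1-|\alpha|^2)\left(\|y\|^2-\|V_\sigma y\|^2\right),\qquad \|y\|\ge\tfrac12\|v\|,$$
so its gain is less than one.

Let $R_1=(1+\bar\alpha V_1)^{-1}$, which is time invariant. Then
$$g_\sigma-f=(1-|\alpha|^2)R_1DR,\qquad R=R_1-\bar\alpha RDR_1.$$
Consequently $g_\sigma-f=\phi_2f_\sigma\phi_3$, where
$$f_\sigma=(1-|\alpha|^2)\,R_1\left(f'_\sigma-\bar\alpha f'_\sigma\phi_3R\,\phi_2f'_\sigma\right)R_1.$$
This is a block, and freezing $\sigma$ shows that its values are $f_i$.

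For real data, apply real inputs to $f_\sigma$ and keep the real part of its output. The values are unchanged, and the gain of $f+\phi_2f_\sigma\phi_3$ does not increase. ∎

*Proof of Theorem 2.*

**(a) implies (b).** By the Lie product formula, $\exp\big(t[(1-\vartheta)\mathcal A_i+\vartheta\mathcal A_j]\big)$ is a limit of switched transition matrices for each $\vartheta\in[0,1]$. The convex combination is therefore Hurwitz for every plant. Since (2) is affine in the controller matrices, the segment joining the two quadruples is a homotopy.

**(b) implies (c).** Along a homotopy, $M_\vartheta(s)$ is jointly continuous on $[0,1]\times\mathbb H$. It takes values in $\Omega$ and equals $T_1$ on $Z$. Thus $M_\vartheta\circ\gamma_{s_0}$ is a homotopy with fixed endpoints.

**(c) implies (a).** We construct a real block $Q_\sigma$ with values $Q_i$ and insert it in (11). This gives a switched realisation of the $K_i$. For $\delta=0$, the closed loop is a cascade of the observer error, the block $Q_\sigma$ and the stabilised plant. It is therefore a block from $w$ to $z$, without feedthrough, with operator
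$$M_\sigma=T_1+T_2Q_\sigma T_3.$$
By Lemma 2(ii), it suffices to invert $I-\delta M_\sigma$ with a bound uniform in $\sigma$ and $\delta$. If $T_2$ or $T_3$ is identically zero, any block with values $Q_i$ will do. Assume otherwise.

*Step 1: reduction to a scalar.* The real stable proper rational functions form a principal ideal domain [16]. Hence
$$T_2=\phi_2e_1^{\mathsf T}U,\qquad T_3=Ve_1\phi_3,$$
with scalars $\phi_2,\phi_3$ and matrices $U,V$ that are stable and proper together with their inverses. Put $\phi=\phi_2\phi_3$ and $q_i=(UQ_iV)_{11}$. Then $M_i=T_1+\phi q_i$, and $Z$ is the zero set of $\phi$ in $\mathbb H$.

Given a block $q_\sigma$ with values $q_i$, realise the other entries of $UQ_iV$ by Lemma 2(i), and multiply by $U^{-1}$ on the left and $V^{-1}$ on the right. The resulting $Q_\sigma$ satisfies $M_\sigma=T_1+\phi_2q_\sigma\phi_3$. It remains to construct $q_\sigma$.

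*Step 2: lifting.* Take $\mathbb E=\{s:|s-1|\le R_0|s+1|\}$, including $\infty$. Choose $R_0>1$ so close to one that $T_1,\phi_2,\phi_3,q_i\in\mathcal R$, that $M_i(\mathbb E)\subset\Omega$, and that $\phi$ has no zeros in $\mathbb E\setminus\mathbb H$.

Let $\pi$ be a holomorphic universal covering of $\Omega$ by a disc centred at $0$ or by the plane, with $\pi(0)=0$ and $\pi'(0)>0$. The map $\overline{\pi(\bar\zeta)}$ is a covering with the same value and derivative at $0$. It therefore equals $\pi$, so $\pi$ has real Taylor coefficients.

Lift $M_i$ to a function $\Lambda_i$, holomorphic near $\mathbb E$, with
$$\pi\circ\Lambda_i=M_i,\qquad \Lambda_i(\infty)=0.$$
By uniqueness of lifts, $\Lambda_i(\bar s)=\overline{\Lambda_i(s)}$. After rescaling the variable of $\pi$, we may assume that $\|\Lambda_i\|_{\mathbb E}<1$ and that $\pi$ is holomorphic near $|\zeta|\le\rho$, for some $\rho>1$.

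Condition (c) says that $\Lambda_i=\Lambda_1$ on $Z$. Since $\pi$ is locally invertible, $\Lambda_i-\Lambda_1$ vanishes at each point of $Z$ to the same order as $M_i-M_1$. Hence $\psi_i=(\Lambda_i-\Lambda_1)/\phi$ is holomorphic near $\mathbb E$.

Write $h[\zeta,\zeta']=\int_0^1h'(\zeta'+\vartheta(\zeta-\zeta'))\,d\vartheta$ for the divided difference of a function $h$. Then
$$M_1=\pi(\Lambda_1),\qquad q_i-q_1=\psi_i\,\pi[\Lambda_i,\Lambda_1]. \tag{12}$$

*Step 3: rational approximation.* Approximate $\pi$ uniformly on $|\zeta|\le\rho$ by a real polynomial $p$. Approximate $\Lambda_1$ and $\psi_i$ uniformly on $\mathbb E$ by real $f,f_i\in\mathcal R$, with $f_1=0$. Taylor polynomials in $(s-1)/(s+1)$ serve for this purpose. For sufficiently accurate approximations, $\|f+\phi f_i\|_{\mathbb E}<1$. By (12), the functions
$$\epsilon_0=M_1-p(f),\qquad \epsilon_i=q_i-q_1-f_i\,p[f+\phi f_i,f]$$
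belong to $\mathcal R$ and are arbitrarily small. We may also arrange that
$$|1-\delta p(\zeta)|\ge\eta:=\tfrac12\min_{\delta'\in\Delta,\ |\zeta'|\le\rho}|1-\delta'\pi(\zeta')|>0 \tag{13}$$
for all $\delta\in\Delta$ and $|\zeta|\le\rho$. Note that $\eta$ does not depend on the approximations.

*Step 4: the block.* Lemma 3 gives a real block $f_\sigma$ such that $W_\sigma=f+\phi_2f_\sigma\phi_3$ has gain less than one. Write $p(\zeta)=\sum_k p^{(k)}\zeta^k$, and define
$$\tilde q_\sigma=\sum_{k\ge1}p^{(k)}\sum_{l=0}^{k-1}(f+f_\sigma\phi)^l\,f_\sigma\,f^{\,k-1-l}.$$
This block has values $f_i\,p[f+\phi f_i,f]$. Telescoping $W_\sigma^k-f^k$ and using $W_\sigma\phi_2=\phi_2(f+f_\sigma\phi)$, we obtain
$$p(W_\sigma)=p(f)+\phi_2\tilde q_\sigma\phi_3.$$

Realise $\epsilon_1,\dots,\epsilon_m$ by a block $\epsilon_\sigma$ of small gain, using Lemma 2(i). Set $q_\sigma=q_1+\tilde q_\sigma+\epsilon_\sigma$. Its values are $q_i$, and
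$$M_\sigma=p(W_\sigma)+\epsilon_0+\phi_2\epsilon_\sigma\phi_3. \tag{14}$$

By (13) and Cauchy's estimate, the $k$th Taylor coefficient of $1/(1-\delta p)$ has modulus at most $\eta^{-1}\rho^{-k}$. Substituting the contraction $W_\sigma$ in this series gives
$$\|(I-\delta p(W_\sigma))^{-1}\|\le\frac{\rho}{\eta(\rho-1)}.$$
This bound is independent of $\sigma$, of $\delta$ and of the approximations. The last two terms of (14) can be made arbitrarily small. A Neumann series therefore gives the required uniform inverse of $I-\delta M_\sigma$, and (a) follows.

**The two special cases.** If $\Delta$ is an interval, then $\Omega$ is star-shaped about $0$, so (c) holds. If the finite points of $Z$ are real, choose the paths along the real axis. All the curves in (c) then lie in one interval of $\Omega\cap\mathbb R$, and again (c) holds. ∎

**Remark 3 (The test).** Unless $T_2$ or $T_3$ is identically zero, $Z$ is finite, so (c) compares finitely many plane curves. It settles the existence question for realisations of all orders at once.

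### 3.3 Limits of Arbitrary Switching

The positive dwell time in Theorem 1 cannot be removed in general. Put
$$\alpha(s)=s^2+s+14,\qquad g_\delta=\frac{\alpha+\delta}{\alpha-\delta},\qquad s_0=1+4\jmath,\quad \jmath^2=-1.$$
For $|\delta|\le12$, both polynomials $\alpha\pm\delta$ are Hurwitz. Since $\alpha(s_0)=12\jmath$,
$$g_\delta(s_0)=\exp\left(-2\jmath\arctan(\delta/12)\right). \tag{15}$$

Consider the fifth-order plant
$$
\begin{aligned}
\dot v&=-v+u,&\qquad \alpha(\tfrac d{dt})\eta_1&=\delta_1(v+\eta_1),\\
y&=v+2\eta_1+2\eta_2,& \alpha(\tfrac d{dt})\eta_2&=\delta_2(v+2\eta_1+\eta_2),
\end{aligned}\tag{16}
$$
with $(\delta_1,\delta_2)\in[-12,12]^2$. Each parameter enters the state matrix through a term of rank one. The transfer function is $P_\delta=g_{\delta_1}g_{\delta_2}/(s+1)$.

**Theorem 3 (Two unknown parameters).** *For all sufficiently large $k$, the controllers $K_1=0$ and $K_2=-k$ robustly stabilise (16). Nevertheless, for every switched realisation (1) of them, there are a plant in (16) and a periodic switching signal for which some solution grows at an exponential rate greater than $1/2$.*

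*Proof.* The plants are stable, so $K_1$ is robustly stabilising. They are also minimum phase, with relative degree one and unit high-frequency gain. By compactness, $1/P_\delta(s)-s$ is bounded on the closed right half-plane, uniformly in $\delta$. If $k$ exceeds this bound, $1/P_\delta+k$ has positive real part there, so $K_2$ is robustly stabilising. Take also $k\ge\sqrt{20}$.

Given a switched realisation, let $(F,G,H,J)_\vartheta$ be the convex combination of its two quadruples, with weight $\vartheta$ on the second. Let $d_\vartheta=\det(sI-F_\vartheta)$, and write the transfer function as $n_\vartheta/d_\vartheta$. Both polynomials depend continuously on $\vartheta$. Since $n_0=0$ and $n_1=-kd_1$, there is $\vartheta\in[0,1]$ with
$$|n_\vartheta(s_0)|=\sqrt{20}\,|d_\vartheta(s_0)|.$$

By (15), the values $P_\delta(s_0)$ fill the whole circle of radius $1/|s_0+1|=1/\sqrt{20}$. Hence $d_\vartheta(s_0)=P_\delta(s_0)n_\vartheta(s_0)$ for some $\delta$. The closed-loop characteristic polynomial is $\det(sI-A)\,(d_\vartheta-P_\delta n_\vartheta)$. Thus $s_0$ is an eigenvalue of $\bar{\mathcal A}=(1-\vartheta)\mathcal A_1+\vartheta\mathcal A_2$.

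Switch with period $h$ and duty ratio $\vartheta$. The period map is $I+h\bar{\mathcal A}+O(h^2)$, and it has an eigenvalue $1+hs_0+o(h)$. The associated growth rate tends to $\operatorname{Re}s_0=1$ as $h\to0$. ∎

**Remark 4 (Two isolated values).** Condition (c) can also fail for one parameter if $\Delta$ is not an interval. Take
$$y=\delta Pu,\quad \delta\in\{0,1\},\qquad P=\frac{s^2-2s+17}{(s+1)^3},\qquad K_1=0,\quad K_2=\frac{1-g_{12}^4}{P}.$$
By (15), $K_2$ is stable and proper. Here $T_2=1$, $T_3=P$, $M_1=0$ and $M_2=1-g_{12}^4$. Both $M_i$ avoid the value $1$ on $\mathbb H$, so both controllers are robustly stabilising. Along a path from $\infty$ to $s_0\in Z$, the argument of $g_{12}$ changes by $-\pi/2$. Thus $M_2$ describes a loop that winds once around $1$, and zero dwell time is unattainable.

## 4 Application to the BBCU

In the notation of [1], $x_1$ is the inductor current, and $x_2,x_3$ are the high and low bus voltages. The inner loop enforces $x_1=kx_2$. Take $v=\dot k$ as the input, and let the load draw an unknown current $i_D(x_2)$. Eliminating the equivalent control gives
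$$
\begin{aligned}
\dot k&=v,\\
(C_H+Lk^2)\dot x_2&=\frac{E_H-x_2}{R_H}-i_D(x_2)-kx_3-Lkx_2v,\\
C_L\dot x_3&=kx_2-\frac{x_3-E_L}{R_L}.
\end{aligned}\tag{17}
$$
With $y=(x_1-\bar x_1,\ x_2-\bar x_2)$, the charging and overload laws of [1] are the static gains $v=-\gamma_1y_1$ and $v=\gamma_2y_2$.

The two objectives meet at the *hand-over point* $y=0$, where a supervisor is most likely to switch repeatedly. At that point
$$k^*=\bar x_1/\bar x_2,\qquad x_3^*=E_L+R_L\bar x_1,$$
and the load current is $i^*=(E_H-\bar x_2)/R_H-k^*x_3^*$. Assume $0<x_3^*<\bar x_2$.

The linearisation at this point depends on the load only through the incremental conductance $g=i_D'(\bar x_2)$, which may be negative. This parameter enters a single matrix entry, so the model has the form (10).

**Corollary 1 (Local stability under any switching).** *Let $K_1,\dots,K_m$ be linear laws from $y$ to $v$, each stabilising this linearisation for all $g$ in a compact interval $\mathcal G$. Consider all $C^2$ loads with $i_D'(\bar x_2)\in\mathcal G$ and with a common bound on $i_D''$ in a fixed neighbourhood of $\bar x_2$. Put $\iota=i_D(\bar x_2)-i^*$. There are a switched realisation and constants $\beta,\lambda,\varepsilon>0$ such that the deviation $X$ of (17) and the controller from the hand-over point satisfies*
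$$|X(t)|\le\beta\left(e^{-\lambda t}|X(0)|+|\iota|\right)$$
*for every switching signal, whenever $|X(0)|+|\iota|\le\varepsilon$. The sliding motion persists along these solutions.*

*Proof.* Use the realisation of Theorem 2. Near the origin, the closed loop is $\dot X=\mathcal A_\sigma X+\varrho$ with $|\varrho|\le c_1(|X|^2+|\iota|)$, uniformly in $\sigma$ and in the load. Variation of constants and Gronwall's inequality give the estimate, with half the linear rate, while $X$ stays in a small ball. For small $\varepsilon$, the estimate itself prevents $X$ from leaving that ball. The equivalent control then stays close to $x_3^*/\bar x_2\in(0,1)$, so sliding persists. ∎

The hypothesis is easily checked for the two laws of [1]. Put
$$G=g+1/R_H,\quad C_e=C_H+Lk^{*2},\quad Z_L=\frac{R_L}{1+R_LC_Ls},\quad \omega=\gamma_1\bar x_2.$$
The characteristic equations of the two modes are
$$C_es+G+\frac{k^*}{s+\omega}\left[k^*s(Z_L-\omega L)-\frac{\omega x_3^*}{\bar x_2}\right]=0,$$
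$$C_es+G+\gamma_2L\bar x_1+k^{*2}Z_L+\frac{\gamma_2(x_3^*+\bar x_1Z_L)}{s}=0.$$

In the closed right half-plane, the last term of the first equation has modulus at most $k^{*2}(R_L+\omega L)+k^*x_3^*/\bar x_2$. With the data of [1], this is below $0.02$ S. The left side of the second equation has a pole at $s=0$. Elsewhere in the closed right half-plane its real part is at least $G+\gamma_2\bar x_1(L-R_L^2C_L)$, and $L>R_L^2C_L$ for those data. Since $1/R_H=10$ S, Corollary 1 applies to every compact interval $\mathcal G\subset(-9.98,\infty)$ S. Further modes may be added, provided that each is robustly stabilising on its own.

## 5 Conclusions

For compact sets of strictly proper linear plants, robust controllers can be designed separately and then realised so that any supervisor respecting a prescribed positive dwell time is stabilising. With one rank-one parameter in an interval, no dwell time is needed. For a general compact range of that parameter, homotopy is the exact condition. With two parameters, a topological obstruction can defeat every linear realisation without resets.

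Two questions are not settled here: whether homotopy suffices for zero dwell time on general compact sets, and whether linear resets can overcome the obstruction. The converter result is local, so it does not replace the large-signal analysis of [1] for large load steps.
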